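# Parallel Predictors Cannot Improve the Short-Step Exponent in Linear Programming Unless P Has Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a point on the central path of a linear program with $n$ variables, one Newton step removes a fraction of order $1/\sqrt n$ of the duality gap. Arc-search and other higher-order predictors try to remove more with a few extra linear solves. We show that, under standard worst-case complexity assumptions, the exponent $1/2$ cannot be improved in this way.

For any fixed $0<\epsilon<1$, a polylogarithmic-space rule that always removes a fraction $2^{(\log n)^\epsilon}/\sqrt n$ of the gap at an exactly centered point exists if and only if P is contained in polylogarithmic space. That containment would imply PSPACE = EXP. The new point only has to be feasible. Next, unless P has circuits of polylogarithmic depth, every memoryless predictor of polylogarithmic depth needs $n^{1/2-o(1)}$ iterations in the worst case to halve the gap, when it alternates with a free, adversarial corrector of inverse-polynomial accuracy. Finally, with no assumption, any improvement of the exponent in NC would allow NC algorithms to evaluate the central path over a polynomial range of its parameter.

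**Keywords:** Arc-search, central path, lower bounds, parallel complexity.

## 1 Introduction

The analysis of short-step and predictor-corrector algorithms guarantees a relative gap reduction of order $1/\sqrt n$ per iteration [19, 23]. Many methods try to do better by extracting more information from the current point. Examples are power series [20], Mehrotra's second-order direction [18], and the ellipses of Yang [25], which are still being developed [24].

Yang's algorithm separates the issues particularly clearly. It centers the iterate accurately and then searches along an arc intended to approximate the whole central path. Remark 2.3 of [25] raises the possibility of an improvement independent of the dimension. The centering routine also halves the path parameter, and Remark 2.4 reports that a few Newton steps suffice for this in practice. This suggests a question that does not depend on the choice of ellipse. If a perfectly centered point is given, how much of the gap can be removed by any computation consisting of a few linear solves?

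Known lower bounds restrict the geometry of the method. Todd and Ye [22] prove an $\Omega(n^{1/3})$ bound for a class of long-step algorithms. Deza, Nematollahi and Terlaky [6] use repeated constraints to force nearly $\sqrt n$ turns in the central path. The bounds in [1, 2] concern piecewise linear trajectories in a neighborhood of the path. None of these excludes a predictor that computes a distant feasible point and jumps to it.

The predictors above share a different restriction: linear algebra has polylogarithmic parallel depth [5]. It has long been known that linear programming, and even its approximation, is P-hard [7, 17, 21]. The classical reductions, however, depend on constraints holding with exponential precision, because errors can double at every gate (see [11, Section 2.2]). This can be overcome by the arithmetization of Fortnow and Lund [8] and of Goldwasser, Kalai and Rothblum [10], combined with linear programs for space-bounded games against nature [4]. Our Lemma 2.2 is a version of that known technique. The closest hardness result we know is due to Kalai, Raz and Regev [13], who treat approximate linear programming over a fixed polyhedron under polylogarithmic-space reductions. These works do not address centered points or the length of a step.

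We prove three results. Fix $0<\epsilon<1$.

- Unless P is contained in polylogarithmic space, no polylogarithmic-space rule always removes a fraction $2^{(\log n)^\epsilon}/\sqrt n$ of the gap at an exactly centered point (Theorem 2.1). No neighborhood or type of arc is prescribed. The assumption is also necessary.
- If an NC rule always removes a fraction $n^{-1/2+\epsilon}$, then the central path can be evaluated in NC over any polynomial range of its parameter, to inverse-polynomial accuracy (Theorem 2.2).
- Unless P has circuits of polylogarithmic depth, halving the gap takes more than $\sqrt n/2^{(\log n)^\epsilon}$ iterations in the worst case, for infinitely many $n$, even when centering is free (Theorem 3.1). Here the predictor has polylogarithmic depth and sees only the data and the current point. The corrector may return any point within a prescribed inverse-polynomial tolerance.

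The restriction on depth matters. Jiang, Kyng and Zöcklein [12] recently obtained a fast algorithm with logarithmically many outer iterations, each of which recenters by a long sequence of coordinate updates.

We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. The base of $\log$ is two.

## 2 A Single Step from the Central Path

Consider the primal and dual problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\},\tag{1}$$

where $A$ has $n$ columns and full row rank. The gap of a feasible pair $(x,s)$ is $x^Ts$. Any two feasible pairs satisfy

$$(x-x^0)^T(s-s^0)=0.\tag{2}$$

If a strictly feasible pair exists, then for each $\mu>0$ there is a unique feasible pair with $x\circ s=\mu e$. These pairs $(x(\mu),s(\mu))$ form the central path.

A *centered instance* has $b=Ae$ and $c=e$, so that $(e,e)$ is the central point for $\mu=1$. Every central point can be put in this form by scaling. For a centered instance, (2) gives

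$$x^Ts=n-e^T(e-x)-e^T(e-s).\tag{3}$$

A *step rule* maps a rational centered instance to a feasible pair. It has *progress* $\theta(n)$ if $x^Ts\le(1-\theta(n))n$ on all instances with $n$ sufficiently large.

The derivatives $\dot x,\dot s$ of the path at $(e,e)$ are the projections of $e$ onto the null space and the row space of $A$. Both have norm at most $\sqrt n$. Hence $(e-\alpha\dot x,e-\alpha\dot s)$ is feasible for $\alpha=1/\lceil\sqrt n\rceil$, and this rule has progress $\alpha$.

We use the following standard facts. NC consists of the computations performed by uniform Boolean circuits of polynomial size, fan-in two and polylogarithmic depth. Rational linear systems can be solved in NC [5]. NC computations can be done in polylogarithmic space, and polylogarithmic-space computations have circuits of polylogarithmic depth [3]. Polylogarithmic-space maps are closed under composition. Evaluating a Boolean circuit is P-complete under logarithmic-space reductions [15].

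**Assumptions** (used only where stated):

1. Some problem in P cannot be solved in polylogarithmic space.
2. Some problem in P has no circuits of polylogarithmic depth, even nonuniform ones.

Assumption 2 implies Assumption 1, which implies P $\ne$ NC. By padding, Assumption 1 also follows from PSPACE $\ne$ EXP.

### 2.1 A long step decides a Farkas alternative

Given a system $By=d$, $y\ge0$, we append $k^2$ copies of the column $d/k$ to $B$.

**Lemma 2.1** *Let $B\in\mathbf R^{m\times N}$ have full row rank, let $d\in\mathbf R^m$ and $K\ge1$, and let $k\ge N$ be an integer. Let $G$ be a matrix of full row rank, possibly without rows, that has $k^2$ columns and satisfies $Ge=0$. Consider the centered instance*

$$A=\begin{bmatrix} de^T/k & B\\ G&0\end{bmatrix},\qquad n=k^2+N.\tag{4}$$

*From any feasible pair with $x^Ts\le(1-4K/\sqrt n)n$, one can compute in NC one of the following:*

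*(a) a vector $y$ with $By=d$ and $y\ge-e/K$;*

*(b) a vector $v$ with $d^Tv=-1$ and $B^Tv\ge-e/K$.*

**Proof:** The matrix $A$ has full row rank because $B$ and $G$ do. Write

$$x=e+(\Delta\xi,\Delta y),\qquad s=e+A^T(\Delta v,g),$$

and put $u=-e^T\Delta\xi/k$ and $u'=-d^T\Delta v$. Feasibility gives

$$B\Delta y=ud,\qquad \Delta y\ge-e,\qquad B^T\Delta v\ge-e.$$

Since $Ge=0$,

$$e^T(e-x)\le ku+N,\qquad e^T(e-s)\le ku'+N.$$

By (3), the left sides add up to at least $4K\sqrt n\ge 2kK+2N$. Thus $u+u'\ge2K$. If $u\ge K$, take $y=\Delta y/u$. Otherwise $u'\ge K$, and we take $v=\Delta v/u'$. ∎

### 2.2 Circuits as linear systems with short certificates

A *circuit with $T$ gates* defines bits by $\omega_0=0$ and

$$\omega_t=\varphi_t(\omega_{i_t},\omega_{j_t}),\qquad 0\le i_t,j_t<t,\quad 1\le t\le T.$$

Each $\varphi_t$ is a Boolean function of two arguments. Constant gates supply the inputs, and the value of the circuit is $\omega=\omega_T$. There are at most $(16T^2)^T$ such circuits.

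**Lemma 2.2** *From a circuit with $T\ge2$ gates one can compute, in space $O(\log^2T)$, a rational $m\times N$ matrix $B$ and unit coordinate vectors $d_0,d_1$ with the following properties. The matrix has full row rank and entries in $[-1,1]$. Its dimensions depend only on $T$, and $T<N=2^{O(\log^2T)}$. Moreover:*

*(i) There is $y^*\ge0$ with $By^*=d_\omega$ and $e^Ty^*=T+1$.*

*(ii) There is $v^*\in[-2,0]^m$ with $0\le B^Tv^*\le2e$, $d_\omega^Tv^*=0$ and $d_{1-\omega}^Tv^*=-1$.*

**Proof:** Let $h=\lceil\log(T+1)\rceil$, let $q$ be the least prime with $q\ge4hT$, and let $\mathbf F$ be the field with $q$ elements. Identify $0,\dots,T$ with their binary expansions in $\{0,1\}^h\subset\mathbf F^h$. Let $E_t$ be the multilinear polynomial equal to one at $t$ and zero at the other Boolean points. Put $Z_t=\sum_{l\le t}\omega_lE_l$, which has degree at most $h$. Extend each $\varphi_t$ by zero to $\mathbf F^2$. Then $Z_0=0$ and

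$$Z_t(r)=Z_{t-1}(r)+\varphi_t\big(Z_{t-1}(i_t),Z_{t-1}(j_t)\big)E_t(r).\tag{5}$$

Let $\gamma_{t,r}:\mathbf F\to\mathbf F^h$ be the curve of degree at most two that takes the values $r,i_t,j_t$ at $0,1,2$.

A *state* of level $t$ is a triple $(t,r,a)$ with $0\le t\le T$, $r\in\mathbf F^h$ and $a\in\mathbf F$. It is *true* if $Z_t(r)=a$, and *false* otherwise. A *move* is a triple $(t,r,\psi)$, where $t\ge1$ and $\psi$ is a univariate polynomial of degree at most $2h$. Its *source* is the state

$$\big(t,\ r,\ \psi(0)+\varphi_t(\psi(1),\psi(2))E_t(r)\big).$$

Its $q$ *targets*, counted with multiplicity, are the states $(t-1,\gamma_{t,r}(\zeta),\psi(\zeta))$ for $\zeta\in\mathbf F$.

Call the move *honest* if $\psi(\zeta)=Z_{t-1}(\gamma_{t,r}(\zeta))$ identically. By (5), every true state of positive level is the source of an honest move, and the source and targets of an honest move are all true. Any other move has at most $2h$ true targets, since distinct polynomials of degree at most $2h$ agree at no more than $2h$ points.

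The rows of $B$ are indexed by states. Each move contributes a column, equal to the unit vector of its source minus the average of the unit vectors of its targets. Each state $(0,r,a)$ also contributes a column, equal to its unit vector if $a=0$ and to the negative of that vector otherwise. Let $d_a$ be the unit vector of the state $(T,T,a)$. Thus $N=Tq^{3h+1}+q^{h+1}$, and every entry can be computed in the stated space.

Every state of positive level is the source of some move, because $\psi(0),\psi(1),\psi(2)$ can be prescribed freely. Choosing one column for each state gives a triangular submatrix with diagonal entries $\pm1$. So $B$ has full row rank.

For (i), start one unit of mass at the true state $(T,T,\omega)$. Pass it down through honest moves, dividing it equally among the targets. It ends at states $(0,r,0)$, whose columns absorb it. Let $y^*$ record the mass that uses each column. Each of the $T+1$ levels contributes one to $e^Ty^*$.

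For (ii), put $\delta=2h/q\le1/(2T)$. Let $v^*$ be zero on true states and $-(1-\delta)^{t-T}$ on false states of level $t$. Its entries lie in $[-2,0]$, so $B^Tv^*\le2e$. The entry of $B^Tv^*$ is clearly nonnegative for a column of level zero and for a move with true source. For a move with false source it is at least

$$-(1-\delta)^{t-T}+(1-\delta)(1-\delta)^{t-1-T}=0.$$

The values of $d_0^Tv^*$ and $d_1^Tv^*$ follow from $Z_T(T)=\omega$. ∎

### 2.3 The threshold

**Theorem 2.1** *Fix $0<\epsilon<1$. The following statements are equivalent.*

*(i) Some step rule computable in polylogarithmic space has progress $2^{(\log n)^\epsilon}/\sqrt n$.*

*(ii) Every problem in P can be solved in polylogarithmic space.*

*To deduce (ii), the guarantee in (i) is needed only for integer matrices with $\lfloor n/2\rfloor$ rows and entries of absolute value at most $n$.*

**Proof:** Assume (i). By decreasing $\epsilon$ we may suppose that $1/\epsilon$ is an integer. Given a circuit with $T$ gates, take $B$ from Lemma 2.2 and set

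$$d=d_1,\qquad K=2N+1,\qquad k=2^{\lceil\log 4K\rceil^{1/\epsilon}}.$$

Form (4), taking as rows of $G$ enough differences of consecutive unit vectors to give $A$ exactly $\lfloor n/2\rfloor$ rows. Multiplying the first $m$ rows by $kq\le n$ makes the entries integers of the required size. It does not change the feasible pairs.

Since $2^{(\log n)^\epsilon}\ge4K$, Lemma 2.1 applies to the output of the rule. If $\omega=1$, alternative (b) is impossible, because it would give

$$-1=d_1^Tv=(y^*)^TB^Tv\ge-(T+1)/K>-1.$$

If $\omega=0$, alternative (a) is impossible, because it would give

$$-1=d_1^Tv^*=y^TB^Tv^*\ge-2N/K>-1.$$

The alternative obtained therefore determines $\omega$. Since $\log n=(\log T)^{O(1)}$, the whole computation uses space polylogarithmic in $T$. This proves (ii).

Conversely, an optimal pair can be computed in polynomial time. Under (ii), each of its bits can be computed in polylogarithmic space. This is a rule with progress one. ∎

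**Remark 2.1** Under Assumption 1, the theorem applies to any uniform procedure built from polylogarithmically many rounds of linear solves, componentwise arithmetic and ratio tests on numbers of polynomial length. Each round may contain polynomially many such operations. In particular, no such procedure can always take the central point at $\mu$ to a feasible pair with gap at most $3n\mu/4$. Centering at $\mu/2$, as in [25], would accomplish this.

**Remark 2.2** A stronger assumption narrows the window further. Suppose a polylogarithmic-space rule has progress $2^{(\log\log n)^3}/\sqrt n$. The same proof, with $\log\log k=\lceil(\log4K)^{1/3}\rceil$, evaluates every circuit with $T$ gates in space $2^{O((\log T)^{2/3})}=T^{o(1)}$.

### 2.4 From one long step to the whole arc

Lemma 2.1 also has a consequence that needs no complexity assumption.

**Theorem 2.2** *Suppose that, for some $\epsilon>0$, a step rule in NC has progress $n^{-1/2+\epsilon}$. Then for every fixed integer $\nu\ge1$ there is an NC algorithm for the following task. Given a centered instance with $n\ge2$ and a rational $\mu\in[n^{-\nu},1]$, return a strictly feasible pair with $\|x\circ s-\mu e\|\le n^{-\nu}\mu$.*

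**Proof:** Let $F(t)=t/\mu-\ln t$, so that $F\ge1$. The point $x(\mu)$ minimizes $\Phi(x)=\sum_iF(x_i)$ subject to $Ax=Ae$. The minimum $\Phi^*$ lies in $[0,n/\mu]$. By (3), all coordinates of $x(\mu)$ and $s(\mu)$ are at most $2n$, and hence at least $\mu/(2n)$.

Let $\delta$ be a sufficiently small inverse polynomial in $n$, and let $J=[\mu/(4n),4n]$. Rounded tangents on a fine grid give polynomially many rational affine functions $F_j$, with polynomially bounded coefficients, such that $|\max_jF_j-F|\le\delta$ on $J$. For each multiple $\tau$ of $\delta$ in $[0,n/\mu+1]$, consider the system

$$Ax=Ae,\qquad \frac{\mu}{2n}e\le x\le2ne,\qquad t_i\ge F_j(x_i)\ \text{ for all }i,j,\qquad e^Tt\le\tau,\qquad t\ge0.$$

With slack variables it has the form $By=d$, $y\ge0$, where $B$ has full row rank. If $\tau\ge\Phi^*+n\delta$, it has a solution whose coordinate sum is bounded by a fixed polynomial in $n$. Choose a polynomial $K$ larger than this bound and than $1/\delta$. For these $\tau$, alternative (b) of Lemma 2.1 is impossible, as in the proof of Theorem 2.1.

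Take a polynomially large $k$ with $k^{2\epsilon}\ge4K$, and apply the rule and Lemma 2.1 to all the systems in parallel. Select the least $\tau$ that yields alternative (a). Then $\tau\le\Phi^*+(n+1)\delta$. The resulting vector satisfies $Ax=Ae$ exactly and violates each inequality by at most $\delta$. Therefore $x\in J^n$ and

$$\Phi(x)\le\tau+(2n+1)\delta\le\Phi^*+5n\delta.$$

Since $F''\ge1/(16n^2)$ on $J$, we obtain $\|x-x(\mu)\|^2\le160n^3\delta$.

Finally, let $s$ minimize $\|x\circ s-\mu e\|$ over $e+\operatorname{range}(A^T)$. This requires one linear solve. Comparison with $s(\mu)$ bounds the residual by $2n\sqrt{160n^3\delta}$, which is at most $n^{-\nu}\mu$ for small enough $\delta$. In particular $s>0$. ∎

## 3 Iteration Analysis with Free Centering

One difficult step does not by itself force many iterations. After that step, a free centering routine would reveal the value of the embedded circuit. We now construct a central path that meets a new circuit at short intervals, and analyze the following scheme.

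**Algorithm 3.1** (arbitrary predictor with free corrector)

Data: a strictly feasible problem (1), a fixed integer $\nu\ge1$, and $\mu=1$.

**while** $\mu>1/2$

- Step 1: A corrector supplies any strictly feasible pair with $\|x\circ s-\mu e\|\le n^{-\nu}\mu$.
- Step 2: A predictor maps $(A,b,c,x,s)$ to a feasible pair $(\tilde x,\tilde s)$.
- Step 3: Set $\mu\leftarrow\min\{\mu,\tilde x^T\tilde s/n\}$.

**end (while)** ∎

We call the predictor *parallel* if it is computed by circuits of polynomial size and polylogarithmic depth in the input length. Uniformity is not required. The affine-scaling step is a parallel predictor for which $O(\sqrt n)$ iterations suffice [19, 23].

### 3.1 Construction of the linear program

Fix $T$, take $m$ and $N$ from Lemma 2.2, and put

$$M=N+m+3,\qquad \kappa=\frac1{100M^3},\qquad R=400M^5.$$

To a circuit with $T$ gates we associate the matrix

$$C=\kappa\begin{bmatrix}-B&d_0&d_1\\ e^T/(T+1)&-1&-1\end{bmatrix}.$$

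Its numbers of rows and columns add up to $M$, and its entries lie in $[-\kappa,\kappa]$.

**Lemma 3.1** *The matrix $C$ has the following properties.*

*(i) If $y=(\bar y,f_0,f_1)\ge0$, $Cy\le e$ and $e^Ty>R$, then $f_\omega>f_{1-\omega}$.*

*(ii) If $z=(1-p)e+C^T\pi\ge0$, then $p\le1$.*

*(iii) If also $w=e-Cy$, $y\circ z=\mu e$ and $w\circ\pi=\mu e$, then $(1-p)e^Ty+e^T\pi=M\mu$.*

**Proof:** Multiplying the first block of $Cy\le e$ by $-v^*$ gives $f_{1-\omega}\le2m/\kappa$. If $f_\omega\le f_{1-\omega}$, the last row then gives $e^Ty\le(T+2)(4m+1)/\kappa\le R$. This proves (i).

The vector with $\bar y=y^*$, $f_\omega=1$ and $f_{1-\omega}=0$ is nonnegative, nonzero and in the null space of $C$. Its inner product with $z$ gives (ii). Expanding $y^Tz+w^T\pi$ gives (iii). ∎

Let $k$ be an integer with

$$k\ge R,\qquad 1+\ln k\le M,\tag{6}$$

and let $I=\lceil k/R\rceil+1$. Choose a circuit with $T$ gates for each of the *slots* $1,\dots,I$, and let $C_1,\dots,C_I$ be their matrices.

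The primal problem has a nonnegative variable $\xi\in\mathbf R^{k^2}$ and, for each slot, nonnegative vectors $y_i,\pi_i'$ and a nonnegative scalar $g_i$. Write $X=e^T\xi/k$. We minimize

$$e^T\xi+\sum_i\big(e^Ty_i+Rg_i+e^T\pi_i'\big)$$

subject to nonnegativity of the slacks

$$u_i=e^Ty_i-D_i,\qquad w_i=e-C_iy_i,\qquad z_i'=(1-g_i)e+C_i^T\pi_i',\tag{7}$$

where

$$D_i=k-iR-X-\sum_{j<i}g_j.$$

Let $p_i,\pi_i,y_i'\ge0$ be the multipliers of $u_i,w_i,z_i'$, and put $S=k-\sum_ip_i$. The dual slacks of $\xi,y_i,g_i,\pi_i'$ are, in this order,

$$\frac Sk e,\qquad z_i=(1-p_i)e+C_i^T\pi_i,\qquad u_i'=R-\sum_{j>i}p_j+e^Ty_i',\qquad w_i'=e-C_iy_i'.\tag{8}$$

We call $\xi,y_i,g_i,\pi_i',p_i,\pi_i,y_i'$ the *independent variables*. They determine all slacks through (7) and (8). In standard form the problem has

$$n=k^2+I(2M+2)\le k^2+k$$

variables, and the block $\xi$ contributes $XS$ to the gap.

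Lemma 3.1 applies both to $(y_i,\pi_i,p_i)$ and to $(y_i',\pi_i',g_i)$. In particular, every feasible pair has $p_i\le1$ and $g_i\le1$.

Taking $\xi=e$ and all other independent coordinates equal to $1/(4k)$ gives a strictly feasible pair with coordinates between $1/(4k)$ and $O(k)$. Hence the central path exists. By (2), its coordinates and their reciprocals are bounded by a fixed polynomial in $n$ for $1/2\le\mu\le1$.

### 3.2 The blocking slot

At each central point, some slot must be solved before a long step is possible. Yet the central point is almost unaffected by the circuit in that slot.

**Lemma 3.2** *For every choice of circuits and every $\mu\in[1/2,1]$, there is a slot $\ell$ with the following properties.*

*(i) Every feasible pair with gap less than $n\mu-11Rk$ has $e^Ty_\ell>R$ or $e^Ty_\ell'>R$.*

*(ii) Keep the independent variables of the central point at $\mu$, put any other circuit with $T$ gates in slot $\ell$, and recompute the slacks. The resulting pair is strictly feasible for the new problem and satisfies $\|x\circ s-\mu e\|\le\mu/8$.*

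**Proof:** Unmarked variables refer to the central point at $\mu$, where $XS=k^2\mu$. By (6), every harmonic sum below is at most $M$.

We first show that $X\le k+2$. If $X>k$, then $u_i\ge iR$, so $p_i=\mu/u_i\le1/(iR)$. Thus $S\ge k-1$ and $X\le k^2/(k-1)\le k+2$.

We have $R\le D_i-D_{i+1}\le R+1$, $D_1\ge-R-2$ and $D_{I-1}\le0$. Let $\ell\ge2$ be the least index with $D_{\ell-1}\le0$. Then $\ell\le I$ and

$$D_\ell\ge-3R.\tag{9}$$

For $i\ge\ell$ we have $u_i\ge(i-\ell+1)R$, so $\sum_{i\ge\ell}p_i\le M/R\le1/2$. Consequently $u_\ell'\ge R-1/2$, and

$$p_\ell\le\tfrac12,\qquad g_\ell=\mu/u_\ell'\le\tfrac12.\tag{10}$$

For $i\le\ell-3$ we have $e^Ty_i\ge D_i\ge(\ell-2-i)R$. Lemma 3.1(iii) then gives $1-p_i\le M/((\ell-2-i)R)$. Bounding each of the last three terms by one, we get

$$\sum_{i\le\ell}(1-p_i)\le3+M^2/R\le4.\tag{11}$$

For $i<\ell$, (8) and (11) give $e^Ty_i'\ge\ell-i-4-R$. Whenever the right side is positive, Lemma 3.1(iii) gives $1-g_i\le M/(\ell-i-4-R)$. At most $R+4$ other indices $i<\ell$ remain, so

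$$\sum_{i<\ell}(1-g_i)\le R+4+M^2\le2R.\tag{12}$$

Now take a feasible pair, marked by tildes, with $e^T\tilde y_\ell\le R$ and $e^T\tilde y_\ell'\le R$. From $\tilde u_\ell\ge0$, $\tilde g_i\le1$, (9) and (12),

$$\tilde X\ge k-\ell R-(\ell-1)-R=X+D_\ell-\sum_{i<\ell}(1-g_i)-R\ge X-6R.$$

From $\tilde u_\ell'\ge0$, $\tilde p_i\le1$ and (11),

$$\tilde S\ge k-\ell-2R\ge S-3R.$$

Since $\tilde X,\tilde S\ge0$, $S\le k$ and $X\le k+2$, the gap of this pair is at least

$$\tilde X\tilde S\ge XS-6RS-3RX\ge k^2\mu-10Rk\ge n\mu-11Rk.$$

This proves (i).

For (ii), Lemma 3.1(iii) and (10) show that each of $y_\ell,\pi_\ell,y_\ell',\pi_\ell'$ has coordinate sum at most $2M\mu$. Replacing the circuit changes each entry of $C_\ell$ by at most $2\kappa$. Only the $2M$ slack coordinates in $w_\ell,z_\ell,w_\ell',z_\ell'$ change, each by at most $4\kappa M$. Each corresponding product changes by at most $8\kappa M^2\mu$. The residual is therefore at most $\sqrt{2M}\cdot8\kappa M^2\mu\le\mu/8$. All products remain positive, and hence so do all slacks. ∎

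### 3.3 The lower bound

We use one standard fact about Newton's method [23, Chapter 5]. Suppose a strictly feasible pair satisfies $\|x\circ s-\mu e\|\le\delta\mu$ with $\delta\le1/4$. Then the full primal-dual Newton step with target $\mu$ is strictly feasible and has residual at most $\delta^2\mu$.

A predictor might succeed on one slot only with help from the others. We deal with this by a covering argument of the kind used by Ko [14] and by Fortnow and Santhanam [9].

**Theorem 3.1** *Suppose Assumption 2 holds. Fix $0<\epsilon<1$, an integer $\nu\ge1$, and a parallel predictor. For infinitely many $n$, there are a linear program with $n$ variables and admissible corrector outputs for which Algorithm 3.1 takes more than $\sqrt n/2^{(\log n)^\epsilon}$ iterations.*

**Proof:** Suppose that, for all large $n$, this many iterations always suffice. We construct circuits of polylogarithmic depth for the circuit value problem.

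For large $T$, set $k=2^{\lceil(\log24R)^{1/\epsilon}\rceil}$. Then (6) holds and $\log n=(\log T)^{O(1)}$. Put $\Lambda=8n^{\nu+1}$, and let $\Gamma$ be the set of multiples of $1/\Lambda$ in $[1/2,1]$. For each choice of circuits and each $\mu\in\Gamma$, call the index $\ell$ defined in the proof of Lemma 3.2 the blocking slot.

*Hints.* A *hint* consists of a slot $\ell$, a value $\mu\in\Gamma$, and circuits for all the other slots. We require that $\ell$ be the blocking slot at $\mu$ for at least one choice of the missing circuit. Fix one such choice for each hint. Store the independent variables of its central point, rounded to $O(\log n)$ bits each.

By Lemma 3.2(ii) and the polynomial bounds on the central path, the precision can be chosen so that the stored values give a strictly feasible pair with residual at most $\mu/4$, whichever circuit is put in slot $\ell$.

Given a hint and an input circuit, perform the following computation.

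1. Put the circuit in slot $\ell$ and compute the slacks from the stored values.
2. Take $O(\log\log n)$ exact Newton steps, reducing the residual to at most $n^{-\nu}\mu/2$.
3. Apply the predictor.
4. If its output has $e^Ty_\ell>R$ or $e^Ty_\ell'>R$, report the value given by Lemma 3.1(i). Otherwise report nothing.

A reported value is always correct, and in that case we say that the hint *solves* the circuit. Each Newton step multiplies the length of the numbers by at most a polynomial in $n$, so all lengths are $n^{O(\log\log n)}$. For a fixed hint, the computation therefore has depth $(\log T)^{O(1)}$.

*Every tuple contains a solved circuit.* Fix circuits in all $I$ slots, and run Algorithm 3.1 with the following corrector. Given $\mu$, it rounds down to $\hat\mu\in\Gamma$ and finds the blocking slot $\ell$ at $\hat\mu$. It forms the hint consisting of $\ell$, $\hat\mu$ and the other circuits. It then returns the pair produced by items 1 and 2 on the circuit in slot $\ell$. This pair is admissible because

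$$n^{-\nu}\hat\mu/2+\sqrt n/\Lambda\le n^{-\nu}\mu.$$

By our supposition, some iteration decreases $n\mu$ by at least

$$\tfrac12\sqrt n\,2^{(\log n)^\epsilon}\ge12Rk.$$

Since $n(\mu-\hat\mu)<1$, the predicted gap in that iteration is less than $n\hat\mu-11Rk$. By Lemma 3.2(i), the hint used in that iteration solves the circuit in its slot.

*Few hints solve all circuits.* Let $U$ be any nonempty set of circuits with $T$ gates. Each tuple in $U^I$ yields a hint together with a member of $U$ that it solves, and these two objects determine the tuple. At most $I\Lambda|U|^{I-1}$ hints have all their circuits in $U$. Hence some hint solves at least $|U|/(I\Lambda)$ members of $U$.

Start with all circuits and repeatedly remove those solved by such a hint. After $O(I\Lambda T\log T)$ choices none remains. Hardwire the chosen hints, run their computations in parallel, and output one if any of them reports one. The depth is $(\log T)^{O(1)}$. By P-completeness of the circuit value problem, this contradicts Assumption 2. ∎

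## 4 A Simple Example

The mechanism of Lemma 2.1 is already visible with one equation.

**Example 4.1** Take $d=1$ and $B=\pm1$, so that $A=[\,e^T/k\ \ \pm1\,]$ and $n=k^2+1$.

If $B=1$, the system $By=d$, $y\ge0$ is feasible. The primal point $(0,\dots,0,k+1)$ removes $k^2-k$ from the gap. Dual slacks have the form $((1+v/k)e,\,1+v)$ with $v\ge-1$, so the dual can remove at most $k+1$.

If $B=-1$, the system is infeasible and the roles are exchanged. The dual can remove $k^2-k$, while the primal can remove at most $k+1$.

In both cases the last coordinate of $\dot s$ has absolute value about $\sqrt n/2$, so the tangent step is short. A much longer step exists, but it must be taken on the correct side. Here the side is given by the sign of one entry. With the matrix of Lemma 2.2, it is given by the value of an arbitrary circuit.

## 5 Conclusions

If P is not contained in polylogarithmic space, the exponent $1/2$ of the Newton step is optimal among all polylogarithmic-space steps from a centered point, whatever arc or neighborhood they use. Under the nonuniform version of this assumption, the same exponent governs the worst-case iteration count of memoryless parallel predictors that alternate with a free corrector as in Algorithm 3.1.

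Our reductions have quasipolynomial size, so we do not obtain these conclusions from P $\ne$ NC alone. Theorem 3.1 also does not cover methods that carry extra information between iterations, that avoid recentering, or that follow a reweighted path such as that of [16].
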